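# No Computable Bound on Translations of Graph Generating Dependencies into PG-Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Dumbrava, Francis, Marsault and Sailly showed that PG-Keys translate into Graph Generating Dependencies (GGD) with two shared variables, and that the converse fails in general. We ask which finite sets of GGD can be translated back, and at what cost, when a translation must accept exactly the same finite graphs. We prove that deciding whether a finite translation exists is $\Sigma^0_2$-complete. When one exists, the number of variables it needs can exceed any function of the input size that is computable with an oracle for the halting problem. Moreover, some finite sets of GGD are equivalent to an infinite set of PG-Keys but to no finite one, so no closure property characterizes the translatable sets. The hard instances use only connected conjunctive patterns and equality of vertices, while the lower bounds allow translations to use regular paths and inequalities. The results extend to the passage from $n+1$ to $n$ shared variables, except for $n=1$ with equality-only conjunctive queries, which we do not settle.

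## 1 Introduction

An integrity constraint can be enforced only after it has been written in a language that the database system supports. For property graphs, a leading candidate is PG-Keys [2], in which the two sides of a constraint share one variable. Graph Generating Dependencies (GGD) [15] have no such limit.

Dumbrava et al. [9] measured the effect of this difference. Write $n$GGD for the dependencies with at most $n$ shared variables. They proved that

$$\text{PG-Keys}\subsetneq 2\text{GGD}\subsetneq 3\text{GGD}\subsetneq\cdots,$$

and they translate a PG-Key using at most two copies of each of its queries.

A natural improvement would describe the boundary exactly. One would like a criterion for a set of GGD to be expressible in PG-Keys, and a bound on the size of the translation. Both exist for the closest relational problem, the rewriting of tuple-generating dependencies into frontier-guarded ones. There the criterion is a closure property, and no rule needs to grow, even over finite structures [17]. We show that neither exists for PG-Keys.

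**Contributions.** Throughout, equivalence means having the same finite graphs as models, so translations may not add auxiliary data.

1. *Exact degree of undecidability.* Deciding whether a finite set of GGD is equivalent to a finite set of PG-Keys is $\Sigma^0_2$-complete, already for 2GGD. Table 1 lists all the target classes we cover (Theorem 13).
2. *Size of translations.* Let $f$ be computable from the halting problem, for instance the busy beaver function. For all large $k$, some set of 2GGD of size at most $k$ is expressible in PG-Keys, but only using a query with more than $f(k)$ variables (Theorem 14).
3. *No preservation theorem.* An explicit finite set of 2GGD has every closure property shared by all sets of PG-Keys, yet is equivalent to no finite set of them (Theorem 15).

| Target class | CQ[=] | CRPQ[=] | CQ[=,≠] and CRPQ[=,≠] |
|---|---|---|---|
| PG-Keys | $\Sigma^0_2$-complete | $\Sigma^0_2$-complete | $\Sigma^0_2$-complete |
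| $n$GGD, $n\ge2$ | $\Sigma^0_2$-complete | $\Sigma^0_2$-complete | $\Sigma^0_2$-complete |
| 1GGD = mPG-Keys | not covered | $\Sigma^0_2$-complete | $\Sigma^0_2$-complete |

*Table 1. Deciding whether a finite set of GGD is expressible in a target class, for each query language.*

All three results come from one construction. A fixed dependency asks certain tuples of marked vertices to have a common out-neighbor. Keys force a single vertex to serve all these tuples. One shared variable therefore suffices, provided that a query can identify this vertex. To do so, the query must cover a distance that is governed by the run of a counter machine.

**Outline.** Section 2 recalls the framework. Section 3 simulates counter machines by rules that are expressible in PG-Keys. Section 4 adds the fixed dependency and proves the translations and separations. Section 5 derives the three results. Sections 6 and 7 discuss related work and open questions.

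## 2 Preliminaries

We use the framework of [9], and write $[n]=\{1,\dots,n\}$.

### 2.1 Data Model and Query Languages

A *graph* is a finite directed multigraph whose vertices and edges carry finitely many labels and properties. A *path* is a nonempty sequence of consecutive edges, possibly with repetitions. It is *long* if it has at least two edges.

A *pattern* (CRPQ) has vertex variables and path variables. Each vertex variable has a label. Each path variable has a source, a target and a regular expression over edge labels. A *match* maps the variables to vertices and paths that meet these requirements. An *edge variable* is a path variable whose expression accepts only words of length one. The pattern is a CQ if all its path variables are edge variables.

A *query* is a pattern together with predicates, which its matches must satisfy. A predicate compares two variables, two properties, or a property and a constant. It is false if it mentions a missing property. Allowing either equalities alone, or equalities and inequalities, gives the *four query languages* CQ[=], CQ[=,≠], CRPQ[=] and CRPQ[=,≠].

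### 2.2 Constraint Languages

A GGD $S(\bar x,\bar y)\Rightarrow T(\bar x,\bar z)$ holds if every match of the *source* query $S$ agrees on $\bar x$ with some match of the *target* query $T$. It is an $n$GGD if $|\bar x|\le n$. The shared variables $\bar x$ may be vertex, edge or path variables. A Graph Functional Dependency (GFD) [10] is a GGD whose target consists only of predicates on $\bar x$.

A PG-Key has the form $S(x,\bar y)\Rightarrow\alpha(\bar\nu),T(x,\bar z)$, where $\bar\nu$ is a tuple of variables of $T$ and their properties. For each value of $x$ in a match of $S$, its *key values* are the values of $\bar\nu$ in the consistent matches of $T$. The keyword $\alpha$ requires at least one key value (MANDATORY), at most one (SINGLETON), or that different values of $x$ have no key value in common (EXCLUSIVE). The fragment mPG-Keys uses only MANDATORY.

A set of constraints is *expressible* in a class if it is equivalent to a finite set from that class.

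**Definition 1.** The *rank* of a set of constraints is the supremum of the numbers of variables of its queries. A constraint is *plain* if its nontrivial patterns are connected CQs with one label per variable, it mentions no property, and its only predicates are equalities of vertex variables.

We use the following effective translations.

**Proposition 2** ([9, Propositions 15, 19 and 26, and their proofs]).

1. For each of the four query languages, 1GGD and mPG-Keys are equivalent. In particular, a 1GGD $S\Rightarrow T$ sharing $x$ is equivalent to $S\Rightarrow\text{MANDATORY}(x),T$.
2. A GFD $S(x,y,\bar z)\Rightarrow\{x=y\}$ is equivalent to the pair
$$S(x,y',\bar z')\Rightarrow\text{MANDATORY}(x),\ S(x,y,\bar z)\wedge\{x=y\},$$
$$S(x,y',\bar z')\Rightarrow\text{SINGLETON}(y),\ S(x,y,\bar z).$$
3. For CQ[=,≠] and CRPQ[=,≠], a PG-Key of rank $N$ is equivalent to a finite set of 1GGD of rank at most $4N$.

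### 2.3 Counter Machines

A *machine* has finitely many states and counters. Each state has one instruction. Either it increments a counter and moves to a given state, or it branches on whether a counter is zero, decrementing the counter if it is not. The unique run starts in the initial state with all counters at zero, and is infinite. We write $q_t$ for the state and $v_j(t)$ for the value of counter $j$ at time $t$. Note that $v_j(t)\le t$.

Following Aaronson [1], we designate some states as *beeping*, and say that the machine *beeps at time $t$* if $q_t$ is one of them. Counter machines simulate Turing machines [14], so from an index $e$ one can build a machine that enumerates the $e$-th recursively enumerable set and beeps at each new element. Finiteness of that set is $\Sigma^0_2$-complete [16]. Hence it is $\Sigma^0_2$-hard to decide whether a machine beeps only finitely often.

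## 3 Narrow Rules and First Results

We describe our constraints by relational rules. We first explain how to turn rules into graph constraints, and then use rules to simulate a machine.

### 3.1 From Rules to Graph Constraints

A *structure* is a finite set with binary relations, and $P(x)$ abbreviates $P(x,x)$. A *rule* is a TGD $\forall\bar x(\varphi\to\exists\bar z\,\chi)$ or an EGD $\forall\bar x(\varphi\to x=y)$. The *body* $\varphi$ and the *head* $\chi$ are conjunctions of relational atoms, and the body may be empty. The *frontier* of a TGD is the set of universal variables in its head. We omit universal quantifiers.

**Definition 3.** A rule is *narrow* if it is an EGD, or a TGD whose frontier either has at most one variable or consists of the two variables of a body atom.

Fix vertex labels `Root` and `Elt` and an edge label `in`. In a graph $G$, a vertex $x$ labeled `Elt` is a *member* of a vertex $r$ labeled `Root` if there are `in`-edges from $x$ to $r$ and from $r$ to $x$. Let $G_r$ be the structure on the members of $r$ in which $P(x,y)$ holds when there is a $P$-labeled edge from $x$ to $y$. Let $\rho$ be the plain GFD stating that two roots with a common member are equal.

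We translate a rule $\theta$ into a plain GGD $\theta^\circ$. Its source has a root variable $r$, makes each universal variable a member of $r$, and has an edge for each body atom. For an EGD, the target is $\{x=y\}$. For a TGD, the target is built in the same way from the head, with a root variable $r'$.

To choose the shared variables of a TGD, partition its frontier into as few blocks as possible, each being a single variable or the two variables of a body atom.

- A single variable is shared.
- For a pair, only the edge of the atom is shared. The target repeats this edge between fresh copies of its ends, and these copies replace the pair in the head.
- If the frontier is empty, we identify $r'$ with $r$ and share it.

For a set $\Theta$ of rules, let $\Theta^\circ=\{\rho\}\cup\{\theta^\circ\mid\theta\in\Theta\}$.

**Lemma 4.**

1. $G\models\Theta^\circ$ if and only if $G\models\rho$ and $G_r\models\Theta$ for every root $r$. Hence sets of rules with the same finite models have equivalent translations.
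2. If all rules of $\Theta$ are narrow, then $\Theta^\circ$ is a set of plain 2GGD. It is equivalent to a set of plain PG-Keys and to a set of 1GGD for CRPQ[=]. Both sets are finite if $\Theta$ is.

*Proof.* (1) A match of the source of $\theta^\circ$ consists of a root $r$, an assignment in $G_r$ that satisfies the body, and witnessing edges. A shared edge determines its ends, so a consistent match of the target gives the same values to the frontier. If the frontier is nonempty, these values are members of both $r$ and $r'$, and $\rho$ forces $r=r'$. Thus, under $\rho$, the constraint $\theta^\circ$ says that every $G_r$ satisfies $\theta$.

(2) A narrow TGD yields a 1GGD. Every other constraint in $\Theta^\circ$ has the form $S\Rightarrow\{x=y\}$. Items 1 and 2 of Proposition 2 give the plain PG-Keys. Moreover, every match of such an $S$ has a path labeled `in·in` from $x$ to $y$. Add to $S$ a path variable $\pi$ from $x$ to $y$ with this expression. Share only $\pi$, and let the target state that the ends of $\pi$ are equal. This is an equivalent 1GGD for CRPQ[=]. ∎

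### 3.2 Simulating a Machine

We use two relations $s$ and $p$ that are required to be total functions, which narrow rules can express. We write them as functions. Terms in the head of a TGD are unfolded using fresh existential variables. All other terms are unfolded in the body using fresh universal variables.

Fix a machine $M$. The remaining symbols are $O$, $A$, $L$, one symbol $C_j$ per counter, and one symbol per state. From an *origin* $o$ satisfying $O(o)$, time $t$ is represented by $s^to$. A counter of value $v$ points $v$ steps ahead, $L$ points to later times, and $A$ is a mark.

A *transition* is a triple $(\gamma(x),q',\delta)$ consisting of a guard, a next state and a vector of counter changes. An increment state $q$ has one transition, with guard $q(x)$. A state $q$ that tests counter $i$ has two. The zero branch has guard $q(x)\wedge C_i(x,x)$. The other branch has guard $q(x)\wedge C_i(x,w)\wedge L(x,w)$, where $w$ is an extra universal variable.

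Let $\Gamma_M$ consist of the following narrow rules. Rules (5) range over all transitions and counters.

$$
\begin{aligned}
&s,p\text{ are total functions},\quad p\text{ is injective},\quad s(px)=p^3(sx) &&(1)\\
&O(x)\to p(sx)=x &&(2)\\
&O(x)\to q_0(x)\wedge L(x,sx)\wedge\textstyle\bigwedge_jC_j(x,x) &&(3)\\
&L(x,y)\to L(sx,sy)\wedge L(sx,s^2y) &&(4)\\
&\gamma(x)\to q'(sx),\qquad \gamma(x)\wedge C_j(x,y)\to C_j(sx,s^{1+\delta_j}y) &&(5)\\
&L(x,x)\to A(x) &&(6)\\
&q(x)\wedge A(sx)\to A(x)\qquad\text{for each non-beeping state }q &&(7)
\end{aligned}
$$

Finiteness forces a mark to appear along the run. The mark then spreads backwards at least until it meets a beep.

**Lemma 5.** Let $o$ be an origin in a finite model of $\Gamma_M$, and let $o_t=s^to$.

1. $p^{e_t}o_t=o$ for all $t$, where $e_t=(3^t-1)/2$.
2. There are arbitrarily large $t\ge1$ with $s^t=s^{2t}$, and $A(o_t)$ holds for each of them.
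3. If $M$ does not beep at any time $t\ge t_0$, then $A(o_{t_0})$ holds.

*Proof.* (1) The case $t=0$ is trivial. Applying $s$ to $p^{e_t}o_t=o$ gives $p^{3e_t}o_{t+1}=so$ by rule (1). Now apply $p$, and use rule (2) and $e_{t+1}=3e_t+1$.

(2) The powers of a function on a finite set are eventually periodic, so every large multiple $t$ of the period satisfies $s^t=s^{2t}$. By induction, rules (3) and (4) give $L(o_t,o_{t'})$ whenever $t<t'\le2t+1$. Take $t'=2t$ and apply rule (6).

(3) By induction, $q_t(o_t)$ and $C_j(o_t,o_{t+v_j(t)})$ hold for all $t$ and $j$. Indeed, the guard of the transition taken at time $t$ holds at $o_t$. For a nonzero test, this uses the $L$-facts above and $1\le v_i(t)\le t$. Now choose $t\ge t_0$ with $A(o_t)$, and apply rule (7) repeatedly. ∎

Conversely, a late beep allows the mark to stay far from the origin. We measure *distance* in the undirected graph that joins two elements when they occur in a common fact.

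**Lemma 6.** If $M$ beeps at time $K-1$ and $K\ge2^{D+1}$, then $\Gamma_M$ has a finite model $B$ with exactly one origin, denoted $1$, and exactly one element satisfying $A$, denoted $0$. Their distance exceeds $D$.

*Proof.* **Construction of $B$.** The domain is $\mathbb Z/3^K\mathbb Z$, with $sx=3x$ and $px=x-2$. The residues $3^t$ for $t<K$ are distinct and nonzero, and $3^t=0$ for $t\ge K$. Let $O$ hold only at $1$, and $A$ only at $0$. Let every state hold at $0$, and let $q_t$ hold at $3^t$ for $t<K$. Finally, put

$$L=\{(3^t,3^{t'})\mid 0\le t<t'\le2t+1\},\qquad C_j=\{(3^t,3^{t+v_j(t)})\mid t\ge0\}.$$

Rules (1)–(4) follow directly from these definitions. Rule (6) holds because the only $L$-loop is at $0$.

For rules (5), a guard can hold only at $0$ or at some $3^t$ with $t<K$. At $0$ the heads hold, since $s0=0$ has every state and the only $C_j$-successor of $0$ is $0$. At $3^t$, the only state is $q_t$, the only $C_j$-successor is $3^{t+v_j(t)}$, and there is no $L$-loop. Hence only the guard of the transition actually taken can hold, and its heads are true.

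For rule (7), the only nonzero $x$ that has a state and satisfies $sx=0$ is $3^{K-1}$. Its state is beeping.

**Proof that $0$ is far from $1$.** Call a residue $x$ *$h$-small* if $3^hx\equiv a\pmod{3^K}$ for some odd integer $a$ with $|a|\le9^h$. We use three facts.

- An $h$-small residue is $(h+1)$-small, and $3^t$ is $t$-small.
- If $x$ is $h$-small with witness $a$, its neighbors along $s$ and $p$ are $(h+1)$-small. The witnesses are $9a$ for $3x$, then $a$ for any $y$ with $3y=x$, and $3a\pm2\cdot3^{h+1}$ for $x\pm2$.
- If $2h<K$ and $3^t$ is $h$-small, then $t\le h$. Indeed, $3^{\min(h+t,K)}$ divides the nonzero witness, so $\min(h+t,K)\le2h$.

Every $L$-fact or $C_j$-fact has the form $(3^t,3^{t'})$ with $t\le t'\le2t+1$. Hence, if $2h<K$, all neighbors of an $h$-small residue are $(2h+1)$-small. Since $1$ is $0$-small, induction shows that every residue within distance $D$ of $1$ is $(2^D-1)$-small. By the third fact, $0=3^K$ is not. ∎

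## 4 Constraints with One More Shared Variable

Fix $n\ge1$ and let $m=2n$. We add symbols $E,R,U_1,\dots,U_m$. Let $\Theta_M$ consist of $\Gamma_M$ and the following narrow rules.

$$
\begin{aligned}
&\exists y_1\dots y_m\ \textstyle\bigwedge_{i\in[m]}\big(U_i(y_i)\wedge O(y_i)\big)\wedge\bigwedge_{i\in[n]}E(y_{2i-1},y_{2i}) &&(8)\\
&U_i(y)\wedge U_i(y')\to y=y'\qquad\text{for }i\in[m] &&(9)\\
&E(x,y)\to E(sx,sy),\qquad R(x,z)\to R(px,pz) &&(10)\\
&\textstyle\bigwedge_{i\in[m]}\big(U_i(y_i)\wedge R(y_i,z)\wedge R(y_i,z')\big)\to z=z' &&(11)
\end{aligned}
$$

We need just one rule that is not narrow, and it does not depend on $M$:

$$\sigma:\quad\bigwedge_{i=0}^mA(x_i)\wedge\bigwedge_{i\in[n]}E(x_{2i-1},x_{2i})\ \to\ \exists z\bigwedge_{i=0}^mR(x_i,z).$$

Its translation shares the vertex $x_0$ and $n$ edges. Therefore

$$\Sigma_M=(\Theta_M\cup\{\sigma\})^\circ$$

is a finite set of plain $(n+1)$GGD.

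### 4.1 Translations

For $t\ge0$, consider the following rule, in which $i$ ranges over $[m]$. Its frontier is $\{x\}$, so it is narrow.

$$\tau_t:\quad A(x)\wedge\bigwedge_i\big(U_i(y_i)\wedge A(s^ty_i)\big)\ \to\ \exists z\,\bar y'\ R(x,z)\wedge\bigwedge_i\big(U_i(y'_i)\wedge R(s^ty'_i,z)\big).$$

**Proposition 7.** $\Sigma_M$ is equivalent to $(\Theta_M\cup\{\tau_t\mid t\ge0\})^\circ$. If $M$ does not beep at any time $t\ge t_0$, then $\Sigma_M$ is equivalent to $(\Theta_M\cup\{\tau_{t_0}\})^\circ$.

*Proof.* By Lemma 4, it suffices to argue in a finite model of $\Theta_M$. By (8) and (9), each $U_i$ holds at exactly one element $u_i$, which is an origin. Call $t$ *late* if $A(s^tu_i)$ holds for all $i$. By Lemma 5, some $t$ is late. Under the second hypothesis, $t_0$ is late.

Suppose that $\sigma$ holds. If $t$ is not late, then $\tau_t$ is vacuous. If $t$ is late, then (8) and (10) give $E(s^tu_{2i-1},s^tu_{2i})$ for $i\in[n]$. For each $x$ satisfying $A$, we can therefore apply $\sigma$ to $x,s^tu_1,\dots,s^tu_m$. This proves $\tau_t$.

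Conversely, suppose that $\tau_t$ holds for some late $t$. Let $z$ and $z'$ be common $R$-successors of $s^tu_1,\dots,s^tu_m$. By (10) and Lemma 5(1), both $p^{e_t}z$ and $p^{e_t}z'$ are common $R$-successors of $u_1,\dots,u_m$. They are equal by (11), and $p$ is injective, so $z=z'$. Hence $\tau_t$ provides the same $z$ for every $x$ satisfying $A$. This element witnesses every instance of $\sigma$. ∎

### 4.2 Separations

We first give a condition on structures that defeats $n$ shared variables, even when they range over paths.

**Definition 8.** A structure $J$ *$(m,N)$-mimics* a structure $I$ if, for every $Y\subseteq I$ with $|Y|\le m$, there is an injection $g:Y\to J$ with two properties.

- *Forth.* If $Y\subseteq X\subseteq I$ and $|X|\le N$, then $g$ extends to an injective homomorphism from the substructure on $X$ to $J$.
- *Back.* If $g(Y)\subseteq X\subseteq J$ and $|X|\le N$, then $g^{-1}$ extends to an injective homomorphism from the substructure on $X$ to $I$.

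Given $N$, we associate with a structure $I$ a graph $\hat I$ without properties. Its vertices are the elements of $I$, labeled `Elt`, one vertex labeled `Root`, and $N+n$ *hubs*, labeled `Hub`. It has an edge for each fact, and `in`-edges that make every element a member of the root. In addition, every hub has edges to and from every vertex, itself included, for `in` and for each relation symbol. Each edge has one label and is determined by its source, label and target.

The graph $\hat I$ satisfies $\rho$, and the structure at its root is $I$. Hence $\hat I\models\Theta^\circ$ if and only if $I\models\Theta$.

**Lemma 9.** Suppose that $J$ $(2n,N)$-mimics $I$. Every $n$GGD for CRPQ[=,≠] of rank at most $N$ that holds in $\hat J$ also holds in $\hat I$.

*Proof.* Each path in these graphs spells one word. Given two vertices, a word of length at least two and a hub, there is a path between the vertices that spells the word and has that hub as its only inner vertex. Call it the *detour* through that hub. Detours through different hubs are different.

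There are no properties, so a query that has a match can only compare variables. An injective map on the image of a match therefore yields another match if it preserves vertex labels, ends of paths and words.

Let $S\Rightarrow T$ be such a constraint, and let $\mu$ match $S$ in $\hat I$. Let $Y$ consist of the elements of $I$ that are shared vertices or ends of shared paths under $\mu$. Then $|Y|\le2n$. Take $g$ from Definition 8.

Extend $g$ by *Forth* to the elements assigned to vertex variables by $\mu$, and by the identity to the root and the hubs. Send each edge assigned by $\mu$ to the edge with the same label between the images of its ends. Send the distinct long paths to detours through distinct hubs, with the corresponding ends and the same words. This gives a match $\mu'$ of $S$ in $\hat J$. Let $\nu'$ be a consistent match of $T$.

The elements assigned to vertex variables by $\nu'$ include $g(Y)$. Map the vertices and edges assigned by $\nu'$ into $\hat I$ in the same way, now using *Back*. Send each shared long path $\mu'(x)$ to $\mu(x)$. This is well defined because the first map was injective. Send the other long paths to detours through distinct hubs, avoiding the second vertex of every shared long path $\mu(x)$. At most $n$ hubs are excluded, so enough remain.

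This map is injective and preserves labels, ends and words. It turns $\nu'$ into a match of $T$ in $\hat I$ that is consistent with $\mu$. ∎

Put $\beta(N)=2^{(m+1)(N+1)+1}$.

**Proposition 10.** Let $N\ge m$. If $M$ beeps at some time $t\ge\beta(N)$, then $\Sigma_M$ is not equivalent to any set of $n$GGD for CRPQ[=,≠] of rank at most $N$.

*Proof.* We construct structures $I^+$ and $I^-$ such that $I^+\models\Theta_M\cup\{\sigma\}$, $I^-\not\models\sigma$, and $I^+$ $(m,N)$-mimics $I^-$. The statement then follows from Lemma 9.

**Construction of $I^+$ and $I^-$.** Let $D=(m+1)(N+1)$, and take $B$ from Lemma 6 with $K=t+1$. Both structures consist of the same disjoint copies of the domain of $B$, called *sheets*. We write $(u,h)$ for the copy of $u$ on sheet $h$.

Let $Z=\{a_1,\dots,a_m,b_0,b_1,\dots,b_m\}$.

- The *left* sheets are the members of $Z$ and $N$ further sheets, called *decoys*.
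- The *right* sheets are a sheet $c$ and, for each $W\subseteq Z$ that omits some $a_i$, $N$ sheets of *type* $W$.

Every decoy is *linked* to every right sheet. A sheet $h\in Z$ is linked to the sheets of type $W$ exactly when $h\in W$, and to $c$ exactly when $h\ne b_0$.

The facts of $B$ that are copied onto a sheet depend on its *grade*.

| Grade | Facts copied from $B$ | Sheets |
|---|---|---|
| 2 | all | $a_1,\dots,a_m$ and the decoys |
| 1 | those of $s$, $p$ and $A$ | $b_1,\dots,b_m$, and $b_0$ in $I^-$ |
| 0 | those of $s$ and $p$ | the right sheets, and $b_0$ in $I^+$ |

In both structures, $U_i$ holds only at $(1,a_i)$, and $E$ contains all pairs. The relation $R$ consists of the pairs $((u,h),(u,k))$ where the left sheet $h$ is linked to the right sheet $k$. Thus $I^-$ is $I^+$ with one added fact, namely $A$ at $(0,b_0)$.

**Proof that only $I^+$ is a model.** Every sheet satisfies $\Gamma_M$, because rules (2)–(7) are vacuous in grades 0 and 1. The universal variables of each rule of $\Gamma_M$ are connected by its body, so the disjoint union of the sheets satisfies $\Gamma_M$ too. Rules (8)–(10) hold by construction. Rule (11) holds because $c$ is the only sheet linked to all the $a_i$.

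In $I^+$, every element satisfying $A$ has $(0,c)$ as an $R$-successor, so $\sigma$ holds. In $I^-$, the elements $(0,b_0),(0,a_1),\dots,(0,a_m)$ violate $\sigma$.

**Moving elements between sheets.** The *depth* of $(u,h)$ is the distance from $u$ to $0$ in $B$. Every fact other than an $E$-fact joins elements whose depths differ by at most one. The $U_i$-facts have depth greater than $D$, and the two structures differ only at depth zero.

Fix $Y\subseteq I^-$ with $|Y|\le m$. Split $[D]$ into $m+1$ intervals of $N+1$ integers. One of them, say $\Delta$, contains the depth of no element of $Y$. Let $Y_0$ consist of the elements of $Y$ of depth less than $\min\Delta$.

For any set $X$ of at most $N$ elements of one structure, choose $\kappa\in\Delta$ that is not a depth in $X$. Let $X_0$ consist of the elements of $X$ of depth less than $\kappa$. Consider an injection $\phi$ from the sheets meeting $X_0$ to the sheets of the other structure. Call it *admissible* if it maps linked pairs to linked pairs and never lowers a grade.

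For admissible $\phi$, define a map that sends $(u,h)\in X_0$ to $(u,\phi(h))$ and fixes $X\setminus X_0$. We claim that this is an injective homomorphism. It preserves $u$, and for each $u$ it acts either by $\phi$ or by the identity, so it is injective. It preserves $E$, which contains all pairs. Every other fact on $X$ lies entirely inside or entirely outside $X_0$. The structures agree outside $X_0$. Inside $X_0$ there are no $U_i$-facts, and admissibility preserves all the remaining facts.

**Proof that $I^+$ mimics $I^-$.** Let $P$ be the set of sheets meeting $Y_0$, so that $|P|\le m$.

*Case 1: $P=\{a_1,\dots,a_m\}$.* Let $g$ be the identity. *Back* holds because every fact of $I^+$ is a fact of $I^-$. For *Forth*, let $\phi$ fix all sheets other than $b_0$. If $b_0$ meets $X_0$, send it to a decoy that does not meet $X_0$. Such a decoy exists since $|X|\le N$. Decoys have grade 2 and are linked to all right sheets, so $\phi$ is admissible. The resulting map fixes $Y$.

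*Case 2: $a_j\notin P$ for some $j$.* We first define an injection $\phi_0$ on $P$. It fixes the left sheets, except that $b_0$, if present, goes to some $b_i\notin P$. This is possible because $|P|\le m$. It sends the right sheets $k\in P$ to distinct right sheets, where the image of $k$ has type

$$\{\phi_0(h)\mid h\in P\cap Z\text{ and }h\text{ is linked to }k\}.$$

This set omits $a_j$, and there are $N\ge m$ sheets of each type, so the choice is possible. By construction, $\phi_0$ preserves links and non-links. The grade of a sheet in $I^-$ equals that of its image in $I^+$. Also, $a_j\notin\phi_0(P)$.

Let $g$ act by $\phi_0$ on $Y_0$ and fix $Y\setminus Y_0$. For *Forth*, note that $Y\cap X_0=Y_0$. Extend $\phi_0$ injectively to all sheets meeting $X_0$. Send each new left sheet to an unused decoy, and each new right sheet to an unused sheet of type $Z\setminus\{a_j\}$. At most $N$ sheets are involved, so there are enough of both.

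No grade is lowered. A link involving a new left sheet is preserved because its image is a decoy. A link involving a new right sheet is preserved because its image is linked to every left sheet except $a_j$, and no sheet is sent to $a_j$. The extension is therefore admissible, and the resulting map extends $g$.

For *Back*, note that $g$ preserves depths and that $a_j$ is not in the image of $\phi_0^{-1}$. The same argument therefore applies to $\phi_0^{-1}$. ∎

Lemma 4 and Propositions 7 and 10 together give our main theorem.

**Theorem 11.** Fix $n\ge1$. From a machine $M$ one can compute a finite set $\Sigma_M$ of plain $(n+1)$GGD with the following properties.

1. $\Sigma_M$ is equivalent to an infinite set of plain PG-Keys.
2. If $M$ beeps finitely often, then $\Sigma_M$ is expressible in plain PG-Keys, in plain 2GGD, and in 1GGD for CRPQ[=].
3. If $N\ge2n$ and $M$ beeps at some time $t\ge\beta(N)$, then every equivalent set of $n$GGD for CRPQ[=,≠] has rank greater than $N$. In particular, if $M$ beeps infinitely often, no such set is finite.

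**Remark 12.** Shared paths do need separate treatment. On unlabeled graphs, sharing one path of length two expresses transitivity, which is the separating example in [9, Proposition 21]. Lemma 9 covers such constraints. Its proof also applies to two-way regular paths, once the word of a path records the direction of each step. So item 3 also holds for two-way paths.

## 5 Complexity and Size of Translations

We now derive the three announced results, starting with the decision problem.

**Theorem 13.** Fix one of the four query languages. Let $\mathcal C$ be PG-Keys, mPG-Keys or $n$GGD for that language, where $n\ge1$. Exclude mPG-Keys and 1GGD for CQ[=]. Deciding whether a finite set of GGD is expressible in $\mathcal C$ is $\Sigma^0_2$-complete. Hardness holds for plain $(n+1)$GGD, taking $n=1$ for the two key languages.

*Proof.* If $M$ beeps finitely often, then $\Sigma_M$ is expressible in $\mathcal C$ by Theorem 11(2) and Proposition 2. Otherwise it is not, by Theorem 11(3) and Proposition 2(3). This proves hardness.

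Expressibility says that there exists a finite set from $\mathcal C$ that agrees with the input on every finite graph. This is a $\Sigma^0_2$ statement, provided that satisfaction is decidable. By Proposition 2(3), it suffices to decide whether a graph satisfies one GGD, say of rank $N$.

Group the long paths by their ends and by the expressions of the constraint that they conform to. There are finitely many groups, and each is an effectively given regular language over the edges. Permuting the paths within a group sends matches to matches. A source match and a target match together use at most $2N$ paths. It therefore suffices to keep $2N$ paths from each group, or all of them if there are fewer. The test is then finite. ∎

Even when a translation is known to exist, its size cannot be bounded effectively.

**Theorem 14.** Let $n\ge1$, and let $f:\mathbb N\to\mathbb N$ be computable with an oracle for the halting problem. For every sufficiently large $k$, there is a set $\Sigma$ of plain $(n+1)$GGD, written with at most $k$ bits, such that:

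1. $\Sigma$ is expressible in plain PG-Keys, and in every class covered by Theorem 13;
2. every equivalent set of PG-Keys or of $n$GGD, even for CRPQ[=,≠], has a query with more than $f(k)$ variables.

*Proof.* We may assume that $f$ is nondecreasing. By the limit lemma [16], there is a total computable function $F$ with $f(k)=\lim_iF(k,i)$ for all $k$.

Let $M_j$ load the number $j$ using $j$ increment states, and then run the following fixed program. For $i=0,1,2,\dots$, compute $w_i=F(j^2,i)$. If $i=0$ or $w_i\ne w_{i-1}$, wait at least $\beta(4w_i+2n)$ steps and then beep once.

This machine beeps finitely often, which gives item 1. Its last beep is at a time at least $\beta(4f(j^2)+2n)$. By Theorem 11(3), every set of $n$GGD equivalent to $\Sigma_{M_j}$ has rank greater than $4f(j^2)$. By Proposition 2(3), every equivalent set of PG-Keys has rank greater than $f(j^2)$.

Finally, $M_j$ has $j+O(1)$ states and a fixed number of counters, so $\Sigma_{M_j}$ takes $O(j\log j)$ bits. Choose $j=\lceil\sqrt k\rceil$. ∎

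GFD are separated from the other classes in [9] by closure under induced subgraphs. No criterion of that kind can recognize the GGD that are expressible in PG-Keys. Call a property of classes of graphs a *closure property* if it is preserved under arbitrary intersections of classes. Being closed under any given family of graph operations is an example.

**Theorem 15.** Some finite set of plain 2GGD is equivalent to an infinite set of plain PG-Keys, but is not expressible in PG-Keys, even for CRPQ[=,≠]. Moreover, for every class $\mathcal C$ covered by Theorem 13, no closure property characterizes the finite sets of GGD that are expressible in $\mathcal C$.

*Proof.* Let $M$ have a single state, which increments a counter and beeps. Theorem 11 with $n=1$ and Proposition 2(3) give the first claim.

For the second, take $n$ as in Theorem 13. By Proposition 7, the class of models of $\Sigma_M$ is the intersection, over all $t$, of the classes of models of $(\Theta_M\cup\{\tau_t\})^\circ$. Each of these finite sets is expressible in $\mathcal C$, by Lemma 4 and Proposition 2. A closure property that holds for all expressible sets therefore holds for $\Sigma_M$, which is not expressible in $\mathcal C$. ∎

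## 6 Related Work

The framework, the hierarchy of shared variables and the translations in Proposition 2 are due to Dumbrava et al. [9]. So are two ideas that we use: sharing an edge in order to transmit two vertices, and separating the levels by a common-neighbor constraint. Manouvrier and Belhajjame [13] give practical mappings of graph dependencies into key constraints. As observed in [9], their target language lifts the limit of one shared variable.

The closest relational results concern frontier-guarded TGDs [3], which correspond to our narrow TGDs. Bárány, Benedikt and ten Cate [4] characterize the guarded negation sentences that are equivalent to finite sets of TGDs. Zhang, Zhang and Jiang [17, Theorem 16] characterize rewritability of TGDs into frontier-guarded TGDs by closure under isomorphic unions, also over finite structures. Their rewritings specialize and split the given rules. This leaves finitely many candidates, so the problem is co-recursively enumerable. Rewritings between other guarded classes are studied in [6, 8]. These positive results concern equality-free target rules. Our construction shows that the closure criterion, the size bound and co-recursive enumerability are all lost once EGDs are allowed on both sides.

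Non-recursive size gaps are known for unrestricted first-order logic over finite structures, notably for the Łoś–Tarski theorem [7, 11]. Hartmanis [12] relates such gaps to the arithmetical hierarchy for representations of formal languages. The difficulty here is to obtain them from rules without negation, disjunction or inequality, against a target language with inequalities and regular paths. Beeping machines come from [1]. The identity $sp=p^3s$ in rule (1) is the defining relation of a Baumslag–Solitar group [5].

## 7 Conclusion and Perspectives

The strict inclusion of PG-Keys in 2GGD cannot be refined into a decision procedure, a characterization by closure properties, or a converse translation of computably bounded size. This is already the case when a single fixed dependency is added to a set of PG-Keys. Three questions remain.

**Mandatory keys with equality only.** We do not settle mPG-Keys for CQ[=]. Our translations need EGDs. These can be obtained from SINGLETON, from inequality, or from a shared path of length two, and that fragment has none of the three.

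**Richer path languages.** Lemma 9 uses the fact that regular expressions inspect only edge labels. It does not cover path patterns that test inner vertices, nor trail or shortest-path semantics. It would be interesting to extend the lower bounds to these features of GQL.

**Restricted inputs.** Our sets contain recursive existential rules. Acyclicity conditions on the input may restore a computable bound, and we leave this question open.

## References

1. S. Aaronson. The busy beaver frontier. *SIGACT News* 51(3), 2020.
2. R. Angles et al. PG-Keys: Keys for property graphs. *SIGMOD*, 2021.
3. J.-F. Baget, M. Leclère, M.-L. Mugnier, E. Salvat. On rules with existential variables: Walking the decidability line. *Artificial Intelligence* 175, 2011.
4. V. Bárány, M. Benedikt, B. ten Cate. Some model theory of guarded negation. *Journal of Symbolic Logic* 83, 2018. arXiv:2005.06299.
5. G. Baumslag, D. Solitar. Some two-generator one-relator non-Hopfian groups. *Bulletin of the AMS* 68, 1962.
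6. M. Calautti, M. Console, A. Pieris. Finite axiomatizability by disjunctive existential rules. arXiv:2508.11946, 2025.
7. Y. Chen, J. Flum. Forbidden induced subgraphs and the Łoś–Tarski theorem. *LICS*, 2021.
8. M. Console, P. G. Kolaitis, A. Pieris. Model-theoretic characterizations of rule-based ontologies. *PODS*, 2021.
9. S. Dumbrava, N. Francis, V. Marsault, S. Sailly. Expressive power of property graph constraint languages. arXiv:2603.09806, 2026.
10. W. Fan, Y. Wu, J. Xu. Functional dependencies for graphs. *SIGMOD*, 2016.
11. Y. Gurevich. Toward logic tailored for computational complexity. In *Computation and Proof Theory*, Springer, 1984.
12. J. Hartmanis. On Gödel speed-up and succinctness of language representations. *Theoretical Computer Science* 26, 1983.
13. M. Manouvrier, K. Belhajjame. PG-FD: Mapping functional dependencies to the future property graph schema standard. *ADBIS*, 2024.
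14. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
15. L. C. Shimomura, G. Fletcher, N. Yakovets. GGDs: Graph generating dependencies. *CIKM*, 2020.
16. R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
17. H. Zhang, Y. Zhang, G. Jiang. Model-theoretic characterizations of existential rule languages. *IJCAI*, 2020. arXiv:2001.08688.
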